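# The Sharp Cost of Estimation in Merton's Portfolio Problem with Relative Risk Aversion at Least One

Claude

*Autonomous unpublished manuscript*

**Abstract.** An investor with constant relative risk aversion $\gamma\ge1$ has $H$ years of past returns and trades for $T$ years. Returns follow a Lévy process with unknown drift, covariance matrix and jump measure. Consider $M$ constant portfolios, each of which keeps at least a fraction $\ell\in(0,1]$ of its value in every jump. We construct a continuously rebalanced strategy whose certainty equivalent is at least $M^{-c}$ times that of the best of them, where
$$c=\frac{T}{T+\gamma\,\ell^{\gamma-1}H}.$$
No smaller exponent is valid for all $M$ and all such markets. We then consider Black–Scholes markets with $p$ assets, an arbitrary covariance matrix, and a Merton portfolio with at most $s$ nonzero positions. The minimax loss of log certainty equivalent is asymptotic to $\frac{T}{T+\gamma H}s\log(p/s)$ when $p/s\to\infty$ and $T/H$ stays bounded. In contrast, every rule that estimates the weights once and keeps them has infinite worst-case loss if $(\gamma-1)T\ge\gamma H$. In these markets one strategy attains the upper bound, up to a term logarithmic in the Sharpe ratio over the horizon, for all utilities with relative risk aversion at least $\gamma>1$.

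**Key words.** Merton's problem, high-dimensional portfolio, estimation risk, oracle inequality, minimax loss, Lévy process

**AMS subject classifications.** 91G10, 91G70, 62C20

## 1. Introduction

Merton's solution [14] of the expected utility maximization problem requires the law of the asset returns. When that law is estimated and the number of assets is large, the plug-in portfolio degenerates. Gandy and Veraart [12] showed this for logarithmic utility, and Dubois and Veraart [10] for power utility.

One remedy is sparsity. Pun and Wong [17] estimate the Merton vector $\eta=\Sigma^{-1}\beta$ by constrained $\ell_1$-minimization. The conditional expected utility of their linear programming optimal (LPO) portfolio approaches the oracle value in probability, provided $|\eta|_1$ is small relative to the estimation errors. They leave jump-diffusion markets for future research. Ao, Li and Zheng [1] prove consistency for sparse mean-variance portfolios, and Rokhlin [18] gives single-period utility bounds. These results give sufficient conditions for particular estimators. They do not say how much utility must be lost, or which strategy loses the least.

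Sharp answers are known for logarithmic utility, where the loss is a Kullback–Leibler risk. In financial terms, Mukherjee and Johnstone [15] show that the minimax loss for independent assets with known variances and fixed $T/H$ is asymptotic to $\frac{T}{T+H}s\log(p/s)$. For a finite list of portfolios, the factor $T/(T+H)$ can be obtained from Cover's mixture [9] by the averaging argument of Yang and Barron [19].

These arguments use the additivity of logarithmic utility. For $\gamma>1$, expected utility is an exponential moment of the estimation error, and rare misleading samples can dominate it. The loss is then related to a conditional Rényi divergence [3]. Bondaschi and Gastpar [4] characterize the corresponding minimax regret on discrete alphabets as a capacity, which remains to be evaluated. To our knowledge, the sharp cost of estimation was not known for any $\gamma>1$, even for independent assets.

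This study determines that cost in two settings.

1. For finite lists of portfolios in Lévy markets with jump floor $\ell$, the sharp exponent is $T/(T+\gamma\ell^{\gamma-1}H)$ (Theorems 3.3 and 4.2). The upper bound is nonasymptotic and has no remainder. Splitting the capital among the portfolios guarantees only the exponent $1$. For $T=10$, $H=30$, $\gamma=3$, no jumps and $M=10^6$, the guaranteed fraction rises from $10^{-6}$ to $0.25$.
2. For $s$-sparse Merton portfolios in Black–Scholes markets, we find the minimax loss with its constant, as $p/s\to\infty$ with $T/H$ bounded (Theorem 4.5). No bound is imposed on the eigenvalues of $\Sigma$, on $|\eta|_1$, or on the Sharpe ratio.

Two effects appear only when $\gamma>1$. First, part of the degeneracy is caused by holding estimated weights fixed, so no better estimator can remove it (Theorem 3.4). Second, crash risk reduces the worst-case value of data: $H$ years count as $\ell^{\gamma-1}H$ years.

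Our strategy reads the historical record gradually while it trades. Its update has the multiplicative form of the Prod and Soft-Bayes algorithms [7, 16]. The new ingredients are a return-dependent gain and a concavity inequality. Together they offset the risk taken in the market against the information read from the record.

Section 2 sets the notation. Section 3 proves the lower bounds, and section 4 constructs the matching strategies. Section 5 treats daily data, and section 6 concludes. Appendix A covers general utility functions.

## 2. The Merton problem with unknown parameters

### 2.1. Market and data

Wealth is measured in units of the bond. The excess return process $R$ of the $p$ risky assets is a Lévy process with triplet $(\beta,\Sigma,F)$, where $\int_{|z|>1}\log|z|\,F(dz)<\infty$. Its generator at the origin is
$$\mathcal Af=\beta'\nabla f(0)+\tfrac12\operatorname{tr}(\Sigma\nabla^2f(0))+\int\big[f(z)-f(0)-z'\nabla f(0)1_{|z|\le1}\big]F(dz).$$
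The historical record is an independent copy $R^0$ of $R$, observed on $[0,H]$. Trading takes place on $[0,T]$, and $\rho=H/T\in(0,\infty)$.

A *strategy* chooses predictable, $R$-integrable portfolio weights $\varphi_t$ with $\varphi_t'\Delta R_t>-1$. It may use the record, the returns observed so far, and independent randomization. Its wealth solves
$$dX_t=X_{t-}\varphi_t'\,dR_t,\qquad X_0=1.$$

### 2.2. Performance measure

The certainty equivalent of a terminal wealth $X$ is
$$C_\gamma(X)=(\mathbb E X^{1-\gamma})^{1/(1-\gamma)}\quad(\gamma>1),\qquad C_1(X)=\exp\mathbb E\log X.$$
The expectation includes the record. A constant portfolio $\psi$ has certainty equivalent $e^{Tg(\psi)}$, where
$$g(\psi)=\frac{\mathcal A(1+\psi'z)^{1-\gamma}}{1-\gamma}\quad(\gamma>1),\qquad g(\psi)=\mathcal A\log(1+\psi'z)\quad(\gamma=1).$$
The function $g$ is concave. For portfolios $\psi_1,\dots,\psi_M$ and $\ell\in(0,1]$, we use the condition
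$$1+\psi_i'z\ge\ell\quad\text{for all } i\text{ and }F\text{-almost every }z.\tag{J}$$
Put
$$c=\frac1{1+\gamma\rho\ell^{\gamma-1}},\qquad k=(\gamma-1)c,\qquad c_\gamma=\frac T{T+\gamma H}.\tag{2.1}$$

A *Black–Scholes market* has $F=0$ and $\Sigma$ positive definite. Then (J) holds with $\ell=1$, so $c=c_\gamma$. Write $\eta=\Sigma^{-1}\beta$, $\Theta=\beta'\eta$ and $|x|_\Sigma^2=x'\Sigma x$. We have
$$g(\psi)=\frac{\Theta-|\gamma\psi-\eta|_\Sigma^2}{2\gamma},\tag{2.2}$$
and the Merton portfolio is $\eta/\gamma$. The loss of a strategy is
$$L=\frac{T\Theta}{2\gamma}-\log C_\gamma(X_T).$$
An informed investor needs only the fraction $e^{-L}$ of the capital to obtain the same expected utility. We denote by $\mathcal S(p,s)$ the class of all Black–Scholes markets in which $\eta$ has at most $s$ nonzero entries, $1\le s\le p$.

## 3. Unavoidable degeneracy

### 3.1. Two lemmas

The first lemma lets us replace the true law of the data by a more confusing one, at an entropy cost.

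Consider finitely many markets indexed by $i$, with laws $P_i^0$ for the record and $P_i$ for the future returns. Suppose that the $P_i$ are equivalent to a law $Q$ under which $R$ is a martingale. Suppose also that constant portfolios $\psi_i$ have terminal wealths $X_i$ with
$$\mathbb E_QX_i=1,\qquad dP_i/dQ\ \propto\ X_i^\gamma .\tag{3.1}$$
These are the usual conditions under which $\psi_i$ is optimal in market $i$. Put $dQ_i=X_i\,dQ$, and write $\mathrm{KL}$ for relative entropy.

**Lemma 3.1.** *Let $\nu_i^0$ and $\nu_i$ be laws equivalent to $P_i^0$ and $Q$, respectively. Let $I$ be the mutual information between $i$ and $R$ given $R^0$, when $i$ is uniform and $(R^0,R)$ has law $\nu_i^0\otimes\nu_i$ given $i$. For $\gamma>1$, every strategy satisfies*
$$\max_i\log\frac{C_\gamma(X_i)}{C_\gamma(X_T)}\ \ge\ I-\max_i\frac{\gamma\,\mathrm{KL}(\nu_i\|Q_i)+\mathrm{KL}(\nu_i^0\|P_i^0)}{\gamma-1},$$
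*where the $i$th ratio is evaluated in market $i$. For $\gamma=1$ and $(\nu_i^0,\nu_i)=(P_i^0,P_i)$, the left side is at least $I$.*

*Proof.* We may assume that the relative entropies are finite. Wealth is a positive supermartingale under $Q$. Averaging $X_T$ over the randomization can only increase $C_\gamma$. It therefore suffices to treat a function $X(R^0,R)$ with $\int X\,dQ\le1$.

By (3.1), the $i$th logarithmic ratio equals
$$\frac1{\gamma-1}\log\mathbb E_{P_i^0\otimes Q_i}(X_i/X)^{\gamma-1}.$$
Change the measure to $\nu_i^0\otimes\nu_i$ and apply Jensen's inequality. This gives the lower bound
$$\mathbb E_{\nu_i^0\otimes\nu_i}\log\frac{X_i}X-\frac{\mathrm{KL}(\nu_i\|Q_i)+\mathrm{KL}(\nu_i^0\|P_i^0)}{\gamma-1}.$$
The first term equals
$$\mathbb E_{\nu_i^0\otimes\nu_i}\log\frac{d\nu_i}{X\,dQ}-\mathrm{KL}(\nu_i\|Q_i).$$
Given $R^0$, the measure $X\,dQ$ has mass at most one and does not depend on $i$. Among such measures, the average over $i$ of the last expectation is minimized by the posterior mixture of the $\nu_i$. The minimum is $I$. For $\gamma=1$ only this last step is needed. ∎

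The second lemma is the standard fact that a signal below the extreme noise level cannot be located. We use it with a block prior, as in [15].

**Lemma 3.2.** *Fix $\delta\in(0,1)$ and $M\ge2$. Let $j$ be uniform on $\{1,\dots,M\}$, and observe $\zeta e_jt+B_t$, where $B$ is a standard Brownian motion in $\mathbb R^M$. If $\zeta^2t\le2(1-\delta)\log M$, every estimator $\hat e$ based on the path up to time $t$ satisfies*
$$\mathbb E|\hat e-e_j|^2\ge1-\epsilon_M .$$
*Here $\epsilon_M$ depends only on $M$ and $\delta$, and $\epsilon_M\to0$ as $M\to\infty$.*

*Proof.* Let $w$ be the posterior of $j$. The Bayes risk is $1-\mathbb E\sum_iw_i^2\ge1-\mathbb E\max_iw_i$. The last expectation is the success probability of the best guess of $j$, which picks the largest coordinate. It is at most
$$\epsilon_M:=\mathbb P\Big(\sqrt{2(1-\delta)\log M}+Z_1>\max_{2\le i\le M}Z_i\Big)$$
for independent standard normal $Z_i$. This tends to zero because $\max_{2\le i\le M}Z_i/\sqrt{2\log M}\to1$ in probability. ∎

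### 3.2. Arbitrary strategies

**Theorem 3.3.** *Let $\gamma\ge1$.*

1. *Let $M=\lfloor p/s\rfloor\ge2$ and $\delta\in(0,1)$. Every strategy, even one that is given $\Sigma$, satisfies*
$$\sup_{\mathcal S(p,s)}L\ \ge\ (1-\delta)(1-\gamma\epsilon_M)\,c_\gamma\,s\log M .$$
2. *Let $\ell\in(0,1]$ and $c'<c$. For all large $M$ there are $M$ portfolios and $M$ Lévy markets satisfying* (J) *such that every strategy has*
$$C_\gamma(X_T)<M^{-c'}\max_ie^{Tg(\psi_i)}$$
*in at least one of these markets.*

*Proof.* 1. Take $\Sigma$ to be the identity, and form $s$ disjoint blocks of $M$ assets. In each block one asset has drift $\mu$. All other drifts vanish. Choose $\zeta,\mu>0$ by
$$\zeta^2(T+H)=2(1-\delta)\log M,\qquad \mu=\frac{\gamma(T+H)}{T+\gamma H}\,\zeta .\tag{3.2}$$
Condition (3.1) holds with $Q$ the Wiener measure, and $Q_i$ has drift $\beta/\gamma$. Define $\nu_i^0$ and $\nu_i$ by replacing the drift $\mu$ with $\zeta$. For $\gamma>1$, the entropy cost in Lemma 3.1 is
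$$\frac{s\,[\gamma T(\zeta-\mu/\gamma)^2+H(\zeta-\mu)^2]}{2(\gamma-1)}=\frac{sT\zeta^2}2\cdot\frac{(\gamma-1)H}{T+\gamma H}.$$
For $\gamma=1$ we have $\mu=\zeta$, and there is no cost.

Duncan's theorem [11] states that the information about a bounded random vector $\theta$ in the path $(\theta u+B_u)_{u\le t}$, with $B$ independent of $\theta$, is $\frac12\int_0^t\mathbb E|\theta-\hat\theta_u|^2du$. Here $\hat\theta_u$ is the posterior mean at time $u$. Apply it at $t=H$ and $t=H+T$. The chain rule, the independence of the blocks and Lemma 3.2 give
$$I\ge sT\zeta^2(1-\epsilon_M)/2 .$$
The worst-case loss is therefore at least
$$\frac{sT\zeta^2}{2}\Big(\frac{T+H}{T+\gamma H}-\epsilon_M\Big)\ge(1-\delta)(1-\gamma\epsilon_M)\,c_\gamma s\log M .$$

2. For $\ell=1$, use the markets above with $s=1$ and small $\delta$.

Let $\ell<1$. Put $H_\ell=\ell^{\gamma-1}H$, and define $\zeta,\mu$ by (3.2) with $H_\ell$ in place of $H$. Take $M$ assets with returns
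$$R_j(t)=\tfrac12(\kappa t-N_j(t)),$$
where the $N_j$ are independent Poisson processes. Put
$$a_{ij}=\ell\Big(1+\frac{\mu}{\gamma\sqrt{\kappa\ell}}1_{j=i}\Big),\qquad(\psi_i)_j=2(1-a_{ij}).$$
A jump of $N_j$ multiplies the wealth of $\psi_i$ by $a_{ij}\ge\ell$, so (J) holds.

In market $i$, let $N_j$ have intensity $\kappa a_{ij}^\gamma$. Under $Q$, let every intensity be $\kappa$. Since
$$X_i=\prod_ja_{ij}^{N_j(T)}e^{\kappa T(1-a_{ij})},$$
condition (3.1) holds, and $Q_i$ has intensities $\kappa a_{ij}$. With $\xi=\zeta/\sqrt{\kappa\ell}$, give $\nu_i^0$ the intensities $\kappa\ell^\gamma(1+\xi1_{j=i})$ and $\nu_i$ the intensities $\kappa\ell(1+\xi1_{j=i})$.

Let $\kappa\to\infty$ with $M$ fixed. The relative entropy per unit time between Poisson processes of intensities $x$ and $y$ is $x\log(x/y)-x+y$. Hence
$$\mathrm{KL}(\nu_i\|Q_i)\to\tfrac12T(\zeta-\mu/\gamma)^2,\qquad \mathrm{KL}(\nu_i^0\|P_i^0)\to\tfrac12H_\ell(\zeta-\mu)^2 .$$

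Center the historical counts by $\kappa\ell^\gamma H$ and the future counts by $\kappa\ell T$, and divide by $\sqrt{\kappa\ell}$. Under $\nu_i^0\otimes\nu_i$, the two vectors converge in law to independent Gaussian vectors. Their means are $\zeta H_\ell e_i$ and $\zeta Te_i$, and their coordinates are independent with variances $H_\ell$ and $T$.

The posterior probability of index $j$ is proportional to $1+\xi$ raised to the $j$th observed count. Since $\sqrt{\kappa\ell}\log(1+\xi)\to\zeta$, the posteriors before and after trading converge in law to those of the Gaussian model. Now $I$ is the difference of their expected entropies, and entropy is bounded and continuous on the simplex. So $I$ also converges to its Gaussian value.

The bound of Lemma 3.1 thus converges to the one in part 1, with $s=1$ and $H$ replaced by $H_\ell$. That limit is at least $(1-\delta)(1-\gamma\epsilon_M)\,c\log M$. Choose $\delta$ small, then $M$ large, then $\kappa$ large. ∎

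### 3.3. Plug-in strategies

A *plug-in strategy* computes an estimate $\hat\eta$ from the record, possibly using the true $\Sigma$, and keeps $\varphi_t=\hat\eta/\gamma$. For power utility this class contains the sample, James–Stein, norm-constrained and LPO portfolios compared in [17].

**Theorem 3.4.** *Let $\gamma>1$, and take the infima below over plug-in strategies.*

1. *If $(\gamma-1)T\ge\gamma H$, then $\inf\sup_{\mathcal S(p,s)}L=\infty$, even for $p=1$.*
2. *If $T/H$ is fixed and $(\gamma-1)T<\gamma H$, then as $p/s\to\infty$,*
$$\inf\sup_{\mathcal S(p,s)}L\ge(1-o(1))\frac{T}{\gamma H-(\gamma-1)T}\,s\log\frac ps .$$

*Proof.* Let $\Sigma$ be the identity and $\alpha=(\gamma-1)T/\gamma$. By (2.2),
$$L=\frac1{\gamma-1}\log\mathbb E\,e^{\alpha|\hat\eta-\eta|^2/2}.$$

1. Here $\alpha\ge H$. Take $\eta=xe_1$ with prior $x\sim N(0,v)$. The posterior is normal with precision $H+1/v$. For any $\hat\eta_1$, the posterior expectation of $e^{H(\hat\eta_1-x)^2/2}$ is at least $\sqrt{1+vH}$. Let $v\to\infty$.

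2. Use the block markets with $\zeta^2H=2(1-\delta)\log M$ and $\mu=\zeta H/(H-\alpha)$. Change the drift of the record from $\mu$ to $\zeta$. By Jensen's inequality and Lemma 3.2, the average loss is at least
$$\frac{s\,[\alpha\mu^2(1-\epsilon_M)-H(\mu-\zeta)^2]}{2(\gamma-1)}=\frac{(1-\delta)\,\alpha\,s\log M}{(\gamma-1)(H-\alpha)}\Big(1-\frac{H\epsilon_M}{H-\alpha}\Big).$$
Let $M\to\infty$ and then $\delta\to0$. ∎

## 4. Resolution: Interleaving past and current returns

We feed the record to the strategy at speed $\rho$, alongside the current returns. The strategy is driven by
$$Y_t=R_t+R^0_{\rho t},\qquad0\le t\le T .$$
Define the gain function
$$G(a)=\frac1{c\,(a+\rho a^\gamma)},\qquad a>0 .$$
The following lemma explains the value of $c$.

**Lemma 4.1.** *Let $a,b\ge\ell$ and $u=1+G(a)(b-a)$. If $\gamma=1$, then $u=b/a$. If $\gamma>1$, then $u>0$ and*
$$(a^{1-\gamma}+\rho)\,u^{-k}\le b^{1-\gamma}+\rho .\tag{4.1}$$

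*Proof.* For $\gamma=1$ we have $G(a)=1/a$. For $\gamma>1$, put $h(a)=(a^{1-\gamma}+\rho)^{-1/k}$. Then $h'=Gh$ and
$$h''(a)=G(a)^2h(a)\big[1-c(1+\gamma\rho a^{\gamma-1})\big].$$
By (2.1), $h''\le0$ on $[\ell,\infty)$. Hence
$$h(a)u=h(a)+h'(a)(b-a)\ge h(b)>0 .$$
Raise both sides to the power $-k$. ∎

For $w$ in the probability simplex, put
$$\varphi(w)=\sum_iw_i\psi_i,\qquad u_i(w,z)=1+G\big(1+\varphi(w)'z\big)\,\big(\psi_i-\varphi(w)\big)'z .\tag{4.2}$$
Then $\sum_iw_iu_i(w,z)=1$. On seeing a return $z$, the strategy multiplies $w_i$ by $u_i(w,z)$.

To state this in continuous time we use Émery's notation; see [6]. For a function $f$ that is smooth near $0$,
$$f(dY)=\nabla f(0)'dY+\tfrac12\operatorname{tr}\big(\nabla^2f(0)\,d[Y]^c\big)+\big\{f(\Delta Y)-f(0)-\nabla f(0)'\Delta Y\big\},$$
where $[Y]^c$ is the continuous quadratic covariation. Given prior weights $\pi_i>0$ with sum one, the *interleaved strategy* is
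$$dw_i(t)=w_i(t-)\,u_i\big(w(t-),dY_t\big),\qquad w(0)=\pi,\qquad\varphi_t=\varphi(w(t-)).\tag{4.3}$$
It involves the observed paths, but none of $\beta$, $\Sigma$, $F$.

Under (J), equation (4.3) has a unique solution in the simplex. To see this, choose $r>0$ such that $|\psi_i'z|\le1/2$ for all $i$ and $|z|\le r$. For such $z$, the coefficients $w_i(u_i-1)$ are smooth in $(w,z)$ and vanish at $z=0$. Composing them with the projection onto the simplex makes them globally Lipschitz in $w$. The resulting equation has a unique solution, with the finitely many larger jumps inserted one at a time [2, section 6.2].

The sum of the coordinates of this solution stays equal to one. Up to and including the first time a coordinate is nonpositive, each $w_i/\pi_i$ is a stochastic exponential whose jump factors are positive by Lemma 4.1. Such a process is strictly positive. So that time never occurs, and the projection is inactive.

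### 4.1. Oracle inequality

**Theorem 4.2.** *Let $\gamma\ge1$. In every Lévy market of section 2.1 that satisfies* (J)*, the interleaved strategy obeys*
$$C_\gamma(X_T)\ \ge\ \max_i\ \pi_i^{\,c}\,e^{Tg(\psi_i)},\qquad c=\frac{T}{T+\gamma\ell^{\gamma-1}H}.$$

Equal prior weights give the factor $M^{-c}$. By Theorem 3.3, the exponent cannot be lowered.

*Proof.* Work in the filtration generated by $R_t$ and $R^0_{\rho t}$. These are independent Lévy processes with generators $\mathcal A$ and $\rho\mathcal A$. They have zero covariation and no common jumps. Fix $i$, and write $a=1+\varphi_t'z$ and $b=1+\psi_i'z$. Both are at least $\ell$ for $F$-almost every $z$.

Let $\gamma>1$ and $D_t=X_t^{1-\gamma}w_i(t)^{-k}$. Itô's formula gives
$$\frac{dD_t}{D_{t-}}=f_1(dR_t)+f_2(dR^0_{\rho t}),\qquad f_1=a^{1-\gamma}u_i^{-k},\quad f_2=u_i^{-k}.$$
By (4.1), $f_1+\rho f_2\le\ell^{1-\gamma}+\rho$ for $F$-almost every $z$. Thus the right side has bounded jumps. It is the differential of a local martingale plus $\mathcal A(f_1+\rho f_2)\,dt$.

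Consider
$$q(z)=f_1+\rho f_2-b^{1-\gamma}-\rho=\big[h(a)+h'(a)(b-a)\big]^{-k}-h(b)^{-k}.$$
Lemma 4.1 gives $q\le0$ for $F$-almost every $z$. Taylor expansion at the origin gives
$$q(z)=\tfrac k2\,h(1)^{-k-1}h''(1)\big((\psi_i-\varphi_t)'z\big)^2+O(|z|^3),$$
and $h''(1)\le0$. So $q(0)=0$, $\nabla q(0)=0$, and $\nabla^2q(0)$ is negative semidefinite. Each term of $\mathcal Aq$ is therefore nonpositive, whatever the triplet. It follows that
$$\mathcal A(f_1+\rho f_2)\le\mathcal A\,b^{1-\gamma}=(1-\gamma)g(\psi_i).$$

Hence $D_te^{(\gamma-1)g(\psi_i)t}$ is a positive local supermartingale, and so a supermartingale. Since $w_i\le1$,
$$\mathbb EX_T^{1-\gamma}\le\mathbb ED_T\le\pi_i^{-k}e^{(1-\gamma)Tg(\psi_i)}.$$
Raising to the power $1/(1-\gamma)$ proves the claim.

Let $\gamma=1$. Then $c(1+\rho)=1$ and $u_i=b/a$. The process $\log X_t+c\log w_i(t)$ has drift
$$\mathcal A\log a+c(1+\rho)\mathcal A\log(b/a)=g(\psi_i).$$
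Its diffusion coefficients are bounded. Its jump integrands are uniformly $O(|z|)$ near zero and $O(\log(2+|z|))$ elsewhere. Its local martingale part is therefore a martingale. Taking expectations and using $w_i\le1$ completes the proof. ∎

As a first consequence, we obtain an oracle property under jumps. Let $\Delta_s$ be the set of portfolios $\psi\ge0$ with $\sum_j\psi_j\le1$ and at most $s$ nonzero entries.

**Corollary 4.3.** *Suppose that no asset loses more than the fraction $1-\ell$ in a jump. Suppose also that $g\le K$ on $\Delta_s$ and $g(e_j)\ge-K$ for all $j$. For each integer $N\ge1$, there is a strategy, independent of the triplet, with*
$$T\sup_{\Delta_s}g-\log C_\gamma(X_T)\le c\,s\Big[\log\frac ps+\log(N+1)+2\Big]+\frac{2KT}N .$$

*Proof.* Apply Theorem 4.2, with equal weights, to the points of $\Delta_s$ whose coordinates are multiples of $1/(sN)$. Their number is at most $\binom ps\binom{sN+s}s\le(e^2(N+1)p/s)^s$.

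Given $\psi\in\Delta_s$, round the coordinates of $(1-1/N)\psi$ upward. The result is a grid point $(1-1/N)\psi+\chi/N$ with $\chi\in\Delta_s$. Concavity and $g(0)=0$ give $g(\chi)\ge-K$. So the value of $g$ at this grid point is at least $g(\psi)-2K/N$. ∎

Take $N=\lceil H\rceil$ and keep $T,K,\ell,\gamma$ fixed. The bound then tends to zero when $H\to\infty$ and $s\log(pH)/H\to0$.

### 4.2. Sparse Merton portfolios

In a Black–Scholes market the interleaved strategy has a closed form, which also makes sense for continuous priors. Take $\ell=1$ and put
$$\lambda=\frac1{c(1+\rho)}=\frac{\gamma}{1+k}.$$
Let $\Pi$ be a finite mixture of possibly degenerate Gaussian laws on $\mathbb R^p$. Define
$$E_t(\psi)=\exp\Big(\lambda\psi'Y_t-\tfrac12\lambda^2(1+\rho)t\,|\psi|_\Sigma^2\Big),\qquad \bar E_t=\int E_t\,d\Pi,\qquad \varphi_t=\frac1{\bar E_t}\int\psi E_t(\psi)\,\Pi(d\psi).\tag{4.4}$$
The matrix $\Sigma=[R]_t/t$ is observable at every $t>0$. Formula (4.4) is a universal portfolio in the sense of [9, 13], with two changes. Candidates are scored on the interleaved returns, and they are scored at leverage $\lambda$ but held at leverage one.

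**Lemma 4.4.** *For every $\psi\in\mathbb R^p$, the strategy* (4.4) *satisfies*
$$C_\gamma\Big(X_T\,\big(E_T(\psi)/\bar E_T\big)^c\Big)\ge e^{Tg(\psi)}.$$

*Proof.* Itô's formula gives $d\bar E_t=\lambda\bar E_t\,\varphi_t'dY_t$. Let
$$Z_t=\log X_t+c\log\big(E_t(\psi)/\bar E_t\big),\qquad d_t=|\psi|_\Sigma^2-|\varphi_t|_\Sigma^2 .$$
Since $c\lambda(1+\rho)=1$, the drift of $Z$ is $\psi'\beta-\frac12|\varphi_t|^2_\Sigma-\frac\lambda2d_t$. Its quadratic variation has rate
$$|\varphi_t+c\lambda(\psi-\varphi_t)|_\Sigma^2+\rho c^2\lambda^2|\psi-\varphi_t|_\Sigma^2=|\varphi_t|_\Sigma^2+c\lambda d_t .$$
Since $\lambda(1+k)=\gamma$, the drift plus $(1-\gamma)/2$ times this rate equals $\psi'\beta-\frac\gamma2|\psi|_\Sigma^2=g(\psi)$.

For $\gamma>1$, the process $e^{(1-\gamma)(Z_t-tg(\psi))}$ is thus a positive local martingale, and its mean is at most one. For $\gamma=1$, note that $\varphi_t$ is a convex combination of finitely many Gaussian posterior means. It grows at most linearly in $Y_t$, so $Z_t-tg(\psi)$ is a martingale. ∎

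For $\varepsilon\in(0,1)$, put
$$\Lambda=\frac{s}{1-\varepsilon}\Big[\log\frac ps+\frac32+\frac12\log\frac{T+H}{\varepsilon H}\Big].\tag{4.5}$$

**Theorem 4.5.** *Let $\gamma\ge1$ and $\varepsilon\in(0,1)$. There is a strategy with $L\le c_\gamma\Lambda$ in every market of $\mathcal S(p,s)$. Consequently, if $\gamma$ is fixed, $p/s\to\infty$ and $T/H$ stays bounded, then*
$$\inf_{\text{strategies}}\ \sup_{\mathcal S(p,s)}L=(1+o(1))\,\frac{T}{T+\gamma H}\,s\log\frac ps .$$

*Proof.* Use the first $\varepsilon H$ years of the record to build $\Pi$. Run (4.4) on the increments over the remaining $H_1=(1-\varepsilon)H$ years. In this proof $c,k,\lambda$ are computed with $H_1$, so $c\le c_\gamma/(1-\varepsilon)$.

For $J\subset\{1,\dots,p\}$, put
$$\pi_J=\frac{(s/p)^{|J|}}{(1+s/p)^p},\qquad m_J=\frac{\Sigma_{JJ}^{-1}R^0_J(\varepsilon H)}{\gamma\varepsilon H},\qquad v=\frac{1+k}{\gamma^2\varepsilon H}.$$
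Let $\Pi=\sum_J\pi_J\,N(m_J,v\Sigma_{JJ}^{-1})$, where the $J$th component is supported on the coordinates in $J$. The empty set contributes a point mass at zero.

Now let $\psi^*=\eta/\gamma$, let $J$ be its support, and put $d=|J|\le s$. Since $\beta_J=\Sigma_{JJ}\eta_J$, the vector $m=\Sigma_{JJ}^{1/2}(m_J-\psi^*_J)$ has independent $N(0,v/(1+k))$ coordinates.

Keep only the $J$th component in $\bar E_T$, and substitute $x=\Sigma_{JJ}^{1/2}(\psi-\psi^*)_J$. With $A=\lambda^2(T+H_1)$ and some random vector $\xi$, we obtain
$$\frac{\bar E_T}{E_T(\psi^*)}\ge\frac{\pi_J}{(2\pi v)^{d/2}}\int_{\mathbb R^d} e^{\xi'x-A|x|^2/2-|x-m|^2/(2v)}dx\ \ge\ \frac{\pi_J\,e^{-|m|^2/(2v)}}{(1+Av)^{d/2}}=:\frac1B .$$
The second inequality follows by completing the square.

The variable $B$ depends only on the first part of the record. Apply Lemma 4.4 conditionally on that part. For $\gamma>1$ it gives
$$\mathbb EX_T^{1-\gamma}\le e^{(1-\gamma)Tg(\psi^*)}\,\mathbb EB^k .$$
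We also have
$$\mathbb Ee^{k|m|^2/(2v)}=(1+k)^{d/2}\le e^{kd/2},\qquad 1+Av\le\frac{T+H}{\varepsilon H},\qquad\log\frac1{\pi_J}\le s\log\frac ps+s .$$
Hence $L\le c(1-\varepsilon)\Lambda\le c_\gamma\Lambda$. For $\gamma=1$, use $L\le c\,\mathbb E\log B$ and $\mathbb E|m|^2=dv$ to reach the same bound.

For the asymptotic statement, take $\varepsilon=1/\log(p/s)$ and combine the upper bound with Theorem 3.3. ∎

In the regime of Theorem 4.5 with $T$ fixed, the worst-case loss can be made to vanish if and only if $s\log(p/s)/H\to0$. For $\gamma>1$ and fixed $T/H$, the optimal constant is strictly below the plug-in bound of Theorem 3.4. It stays finite at horizons where every plug-in strategy has infinite worst-case loss.

## 5. Implementation with daily data

### 5.1. Daily record and continuous trading

In [17], the record consists of $n$ daily log returns from a Black–Scholes market, and trading is continuous. Theorem 4.5 holds in that setting with $H=n\,\delta t$, where $\delta t$ is the length of a day.

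Indeed, $\Sigma$ is revealed by the quadratic covariation as soon as trading starts. The daily log returns then determine $R^0$ on the grid. Filling the gaps with independent Brownian bridges of covariance $\Sigma$ produces a continuous record with the correct law. No relation between $n$ and $p$ is needed.

If $\Sigma$ is diagonal, both the prior and the likelihood in (4.4) factor over the assets. Evaluating $\varphi_t$ then takes $O(p)$ operations. For general $\Sigma$, the formula sums over all supports, and we do not claim an efficient algorithm.

### 5.2. Daily record and daily trading

The update (4.2) also works without continuous observation, at the price of a remainder. Suppose that the daily discounted return vectors are independent and identically distributed, with $1+\psi_i'z\ge\ell$ almost surely. There are $n$ past days and $m$ trading days. Put $\rho=n/m$ in (2.1).

Label a uniformly random set of $m$ out of $n+m$ steps as trading steps. At a trading step, hold $\varphi(w)$ for one day and observe the return $z$. At any other step, let $z$ be the next unused historical return. In both cases replace $w_i$ by $w_iu_i(w,z)$, starting from $w=\pi$. No covariance matrix is computed.

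**Proposition 5.1.** *Let $\gamma>1$. Let $V_i$ be the log certainty equivalent of $\psi_i$, rebalanced daily for $m$ days. If $V_i\ge0$, the terminal wealth $X$ of this procedure satisfies*
$$\log C_\gamma(X)\ge V_i-\frac{m}{m+\gamma\ell^{\gamma-1}n}\log\frac1{\pi_i}-\frac{(\gamma-1)V_i^2}{2m}-\frac{\log(e\sqrt m)}{\gamma-1}.$$

*Proof.* Consider an auxiliary experiment with $n+m$ independent returns. Each step is independently a trading step with probability $\tau=m/(n+m)$. Put $x=(\gamma-1)V_i/m$, so that $\mathbb E(1+\psi_i'z)^{1-\gamma}=e^{-x}$.

Since $1-\tau=\tau\rho$, inequality (4.1) shows that each step multiplies $X^{1-\gamma}w_i^{-k}$ by a factor with conditional mean at most $1+\tau(e^{-x}-1)$. In this experiment, therefore,
$$\mathbb EX^{1-\gamma}\le\pi_i^{-k}e^{m(e^{-x}-1)}\le\pi_i^{-k}e^{-mx+mx^2/2}.$$
The actual procedure is the experiment conditioned on having exactly $m$ trading steps. Because $j!\,e^j/j^j$ increases with $j$, this event has probability at least $m^me^{-m}/m!\ge1/(e\sqrt m)$. Divide by this probability and take logarithms. ∎

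## 6. Conclusion and future works

For $\gamma\ge1$, the worst-case cost of not knowing the best of $M$ portfolios in a Lévy market satisfying (J) has the sharp exponent $T/(T+\gamma\ell^{\gamma-1}H)$. The same constant, with $\ell=1$, governs the sparse Black–Scholes problem when $p/s\to\infty$ and $T/H$ is bounded.

These are worst-case statements. The jump markets in Theorem 3.3 have high jump intensities and large risk premia, and smaller classes may admit smaller exponents. The sharp exponent for $\gamma<1$ remains open. So does the best constant attainable in polynomial time for correlated assets. We have not treated transaction costs or tested the strategies on market data.

## Appendix A. Extension to general utility functions

Let $V_U(x)$ be the maximal expected utility of an investor who has capital $x$ and knows the market. Let $\Lambda$ be as in (4.5).

**Theorem A.1.** *There is one strategy with unit capital, depending on neither $U$ nor $\gamma$, with the following property. Let $\gamma>1$, and let $U\in C^2(0,\infty)$ satisfy $U'>0$ and $-xU''(x)/U'(x)\ge\gamma$. Then in every market of $\mathcal S(p,s)$,*
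$$\mathbb EU(X_T)\ge V_U\big(e^{-c_\gamma\Lambda}(2+T\Theta)^{-K}\big),$$
*where $K$ depends only on $\gamma$.*

This class of utilities is invariant under rescaling of wealth. It contains all finite mixtures of power utilities with risk aversions at least $\gamma$.

*Proof.* Let $X^{(\gamma')}$ be the terminal wealth in Theorem 4.5 for risk aversion $\gamma'$, and let $X^{(\infty)}=1$. Split the capital to form
$$X=\sum_{N\ge1}\frac1{N^2(N+1)}\sum_{j=0}^{N-1}X^{(N/j)}.$$
The weights sum to one, so $X$ has risk-neutral price at most one given the record. By market completeness, it is dominated by the terminal wealth of a strategy that does not use $\beta$. It suffices to bound $\mathbb EU(X)$.

*Step 1: moment bounds.* Put $\vartheta=\sqrt{T\Theta}$ and $x_0=e^{-c_\gamma\Lambda}/(2(3+\vartheta^2)^3)$. We claim that
$$X\ge x_0,\qquad C_{\gamma'}(X)\ge x_0\,e^{\vartheta^2/(2\gamma')}\quad\text{for all }\gamma'\ge\gamma .\tag{A.1}$$
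The first bound holds because $X\ge1/2$. For the second, keep only the term with $N=\lceil1+\vartheta^2\rceil$ and $j=\lfloor N/\gamma'\rfloor$. Certainty equivalents decrease with risk aversion. Hence Theorem 4.5 gives
$$C_{\gamma'}(X)\ge(N+1)^{-3}e^{j\vartheta^2/(2N)-c_\gamma\Lambda},$$
which also holds for $j=0$. Finally, $j\vartheta^2/(2N)\ge\vartheta^2/(2\gamma')-1/2$.

*Step 2: reduction.* The function $x^\gamma U'(x)$ is nonincreasing. Therefore $U(\infty)<\infty$, and $U(\infty)-U(x)$ is an increasing convex function of $x^{1-\gamma}$ that vanishes at zero. It is thus a positive mixture of the functions $(x^{1-\gamma}-\xi^{1-\gamma})_+$ with $\xi\in(0,\infty]$. Put
$$x_1=\frac{x_0\,(7+6\vartheta)^{-1/(\gamma-1)}}{6(1+\vartheta)}.$$
For a suitable $K$, we have $x_1\ge e^{-c_\gamma\Lambda}(2+\vartheta^2)^{-K}$. Let $Q$ be the risk-neutral measure. It suffices to prove
$$\mathbb E(X^{1-\gamma}-\xi^{1-\gamma})_+\le\mathbb E(W^{1-\gamma}-\xi^{1-\gamma})_+\tag{A.2}$$
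for every $\xi$ and every $W>0$ with $\mathbb E_QW\le x_1$.

*Step 3: the left side of* (A.2). It vanishes if $\xi\le x_0$. Otherwise, let $a$ be the largest number in $(0,1/\gamma]$ such that $y:=x_0e^{a^2\vartheta^2/2}\le\xi$. Either $a=1/\gamma$ or $y=\xi$. In both cases,
$$(X^{1-\gamma}-\xi^{1-\gamma})_+\le y^{1/a-\gamma}X^{1-1/a}.$$
By (A.1) with $\gamma'=1/a$, the left side of (A.2) is at most $y^{1-\gamma}e^{-(1-a)^2\vartheta^2/2}$.

*Step 4: the right side of* (A.2). Write $d\mathbb P/dQ=e^{\vartheta Z-\vartheta^2/2}$, where $Z$ is standard normal under $Q$. The standard lower bound on the Mills ratio gives
$$Q(Z\ge a\vartheta)\ge q:=\frac{e^{-a^2\vartheta^2/2}}{3(1+\vartheta)}.$$
By Markov's inequality, the event $S=\{Z\ge a\vartheta,\ W\le2x_1/q\}$ has $Q(S)\ge q/2$. Hence
$$\mathbb P(S)\ge e^{a\vartheta^2-\vartheta^2/2}\,\frac q2=\frac{e^{-(1-a)^2\vartheta^2/2}}{6(1+\vartheta)}.$$
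On $S$ we have $W^{1-\gamma}\ge(7+6\vartheta)y^{1-\gamma}$, while $\xi^{1-\gamma}\le y^{1-\gamma}$. So the right side of (A.2) is at least $y^{1-\gamma}e^{-(1-a)^2\vartheta^2/2}$. ∎

The market completeness used above is classical [5], as are the information identities used in section 3 [8].
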